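# Deep Mirror Potentials with Closed-Form Convex Conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned mirror descent (LMD) models the mirror potential by an input-convex neural network (ICNN). The convex conjugate of such a network is unavailable, so the inverse mirror map is approximated, and the error enters the convergence bounds. Tan, Mukherjee, Tang and Schönlieb left open whether some deep parameterization of convex functions has a closed-form conjugate. We construct a universal one and determine its cost. A smooth, strongly convex network on $\mathbb R^d$ is replaced by a potential with the same Bregman distance up to a factor $1\pm\varepsilon$. The value, gradient, conjugate and inverse gradient of this potential are given exactly by formulas of bounded length. The gradient takes $d+1$ passes through the network. We prove that any black-box scheme with $d$ passes is, in the worst case, no better than discarding the network. For convolutional networks on images, a second construction needs only $O(d\log^4(d/\varepsilon))$ operations in either direction. Finally, an unmodified ICNN of any depth has an explicit conjugate when it has as many neurons as inputs and independent input weights. With more neurons, no formula is valid for general activations.

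## 1 Introduction

Mirror descent (MD) [3, 14] minimizes a convex function $f:\mathbb R^d\to\mathbb R$ by the iteration

$$x_{j+1}=\nabla\Phi^*\big(\nabla\Phi(x_j)-t_j\nabla f(x_j)\big),\tag{1.1}$$

where $\Phi$ is a convex potential and $\Phi^*$ is its conjugate. A potential adapted to the problem can accelerate convergence considerably. Since both gradients must be computable, $\Phi$ has traditionally been chosen from a short list.

Tan et al. [19] proposed to learn the potential as an ICNN [2]. They use exact inverses for a quadratic and a one-layer model. For deep potentials they train a second network as an approximate inverse, and their bounds contain an additive forward-backward error. They conclude that a deep parameterization with a closed-form conjugate would give exact convergence, and leave its existence open.

Later work has gone around this question. An accelerated scheme damps the inconsistency [20]. One can also learn only $\Phi^*$ and iterate in the dual space [22], which leaves the forward map and the primal potential implicit. In optimal transport and density estimation, the conjugate is approximated by an inner solver [9], by a network, or by both [1, 13, 15].

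Exact methods are known in other settings. Conjugates of piecewise quadratic functions can be computed from a list of pieces [12], but such lists are generally too long in high dimension. For piecewise linear activations, conjugation is a quadratic program, which can be solved exactly at a cost depending on the bit length of the weights [7]. For general invertible maps, coupling layers [4] give explicit inverses around arbitrary subnetworks. They do not solve our problem, because compositions of gradients are generally not gradients.

### 1.1 Contributions

We answer the question of [19] affirmatively, by changing the potential slightly so that it can be conjugated exactly.

1. Smooth strongly convex networks of any architecture can be approximated, including their Hessians, by potentials with closed-form conjugates (Theorem 3.1). The resulting family is universal. LMD then converges exactly, essentially at the rate guaranteed for the original network with a perfect inverse.
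2. For convolutional potentials on images, both mirror maps can be evaluated exactly in nearly linear time, for every input (Theorem 3.6).
3. Gradients of convex functions admit no analogue of a coupling layer (Theorem 4.2). As a consequence, the $d+1$ passes of our general forward map are optimal (Theorem 4.3).
4. For unmodified ICNNs with general activations, the threshold for a closed form is one neuron per input coordinate (Theorem 5.1).

Section 2 fixes the meaning of "closed form". Section 3 contains the constructions, Section 4 the lower bounds, and Section 5 the results on unmodified networks.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A *mirror potential* is a strongly convex $C^1$ function $\Phi:\mathbb R^d\to\mathbb R$. Its conjugate and Bregman distance are

$$\Phi^*(y)=\sup_x\{\langle y,x\rangle-\Phi(x)\},\qquad B_\Phi(x,z)=\Phi(x)-\Phi(z)-\langle\nabla\Phi(z),x-z\rangle,$$

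and $\nabla\Phi^*=(\nabla\Phi)^{-1}$. We use the following form of the standard convergence result.

**Theorem 2.1** ([11, Thm 3.1]). *Suppose that $f$ is differentiable, has a minimizer $x^*$, and satisfies $\mu_fB_\Phi\le B_f\le L_fB_\Phi$ with $0\le\mu_f<L_f$. Then (1.1) with $t_j=1/L_f$ satisfies*

$$f(x_j)-f(x^*)\le L_fB_\Phi(x^*,x_0)\min\{1/j,\ (1-\mu_f/L_f)^j\}.$$

As in LMD, we start from a forward network $M$ and a backward network $N$.

**Assumption 2.2.** The Hessian of $M$ is $\gamma$-Lipschitz and satisfies $\mu I\preceq\nabla^2M\preceq LI$, with $\mu,\gamma>0$. The forward-backward inconsistency is bounded: $\sup_y|\nabla N(y)-\nabla M^*(y)|\le\Delta$.

The constant $\Delta$ need not be small. For example, let $M$ be $\frac\mu2|x|^2$ plus an ICNN with softplus activations. The derivatives of the ICNN of orders one to three are bounded in terms of its weights. The assumption therefore holds for every parameter value, with $N(y)=|y|^2/(2\mu)$.

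**Definition 2.3** (Formula). A *formula* is a computation whose number of steps is bounded independently of its input. Each step does one of the following:

- (i) applies a fixed smooth function, defined on an open set, to the input and earlier results;
- (ii) takes the floor or the sign of an earlier result;
- (iii) *calls* a network at a computed point, obtaining its derivatives of orders $0,\dots,\nu$.

The choice of the next step may depend on the results of type (ii). A call with $\nu=1$ is a *pass*. A map has a *closed form* if a formula computes it exactly on every input.

This includes the matrix inversions used in [19, Section 4] and projection onto a simplex by sorting. It excludes limits and iteration to a tolerance. Our constructions use only $+,-,\times,\div$ and constants in (i), whereas our lower bounds allow arbitrary smooth functions.

## 3 Main Results

**Theorem 3.1** (Closed-Form Conjugates). *Let Assumption 2.2 hold, let $0<\varepsilon\le\frac12$, and put $n=d+1$. For $0<h\le\varepsilon\mu/(100\gamma n^{11})$, the spline $\Phi=M^h$ defined in (3.3) is a mirror potential with*

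$$(1-\varepsilon)B_M\le B_\Phi\le(1+\varepsilon)B_M.\tag{3.1}$$

*Moreover:*

1. *$\Phi$ and $\nabla\Phi$ have a closed form with $d+1$ passes and $O(d^3)$ other operations.*
2. *$\Phi^*$ and $\nabla\Phi^*$ have a closed form with $2d+3+K$ passes and $O(d^3+Kd)$ other operations, where*
$$K=\Big\lceil \tfrac L\mu\log\max\{1,\,8n^2\Delta/h\}\Big\rceil.$$

Thus $K=0$ for an accurate backward network. The remaining cost has the order of one dense Newton step. The proof makes the mirror map piecewise affine, and then identifies the piece containing the unknown preimage one vertex at a time.

### 3.1 Spline Potentials

We use a Powell–Sabin interpolant [16]. Such interpolants in arbitrary dimension are due to Sorokina and Worsey [18]. We give a self-contained version, since we need its dependence on the dimension.

Fix $k\ge1$ and $n=k+1$, and identify $\mathbb R^k$ isometrically with $\{u\in\mathbb R^n:\sum u_i=0\}$. The hyperplanes $u_i-u_j\in\mathbb Z$ cut this space into the simplices of the Coxeter triangulation of type $\tilde A_k$.

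View $u$ as $n$ labelled points $u_i\bmod 1$ on a circle. The barycentric coordinates of $u$ in its simplex are the gaps between neighbouring points. A face $G$ is obtained by closing some gaps, which groups the points into clusters. The directions of $G$ are the vectors that are constant on each cluster. Two vertices of a simplex differ by the projection of a $0/1$ vector, so the diameter is at most $\sqrt n/2$.

Define the *node* $c_G=\sum_v\beta^G_v v$, with $v$ running over the vertices of $G$, by giving length $(a+b)/(2n)$ to each gap between neighbouring clusters of sizes $a$ and $b$. These weights are positive and sum to one.

Suppose that a facet $G'$ of $G$ closes such a gap. Then $c_{G'}$ arises from $c_G$ by moving the two clusters towards each other, by $b/(2n)$ and $a/(2n)$ respectively. This displacement sums to zero on the merged cluster and vanishes elsewhere. Hence

$$c_G-c_{G'}\perp G',\qquad |c_G-c_{G'}|^2=\frac{ab(a+b)}{4n^2}\ge\frac1{2n^2}.\tag{3.2}$$

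Now scale the triangulation by $h$. Each full flag of faces $G_0\subset\dots\subset G_k$ defines a *cell*, the simplex with vertices $c_{G_0},\dots,c_{G_k}$. The cells form a finer triangulation. Let $\tau_w$ be its hat function at the node $w$, which we call the *weight* of $w$.

By (3.2), the vectors $e_j=c_{G_j}-c_{G_{j-1}}$ are orthogonal and have length at least $h/(\sqrt2n)$. On the cell,

$$\sum_{i\ge j}\tau_{c_{G_i}}(u)=\langle u-c_{G_0},e_j\rangle/|e_j|^2\qquad(1\le j\le k).$$

Consequently $|\nabla\tau_w|\le 2n/h$ on every cell.

A cell containing $u$, and the weights at $u$, can be found in $O(n^2)$ operations. Sorting fractional parts gives a simplex $G$ and the barycentric coordinates of $u$. Subtract the largest multiple of $\beta^G$ that leaves these coordinates nonnegative, delete a vertex whose coordinate is zero, and repeat.

For $\psi\in C^1(\mathbb R^k)$ and faces $G'\subseteq G$, put

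$$b(G',G)=b(G,G')=\sum_{v}\beta_v^{G'}\Big[\psi(v)+\tfrac12\langle\nabla\psi(v),c_G-v\rangle\Big].$$

On the cell of the flag $(G_i)$, define

$$\psi^h(u)=\sum_{i,j=0}^k\tau_{c_{G_i}}(u)\,\tau_{c_{G_j}}(u)\,b(G_i,G_j).\tag{3.3}$$

**Lemma 3.2.** *The function $\psi^h$ is $C^1$. Its gradient at $c_G$ is computed in $O(n^2)$ operations from $\psi,\nabla\psi$ at the vertices of $G$. If $\nabla^2\psi$ is $\gamma$-Lipschitz and $\eta=n^5\gamma h$, then on every cell*

$$\|\nabla^2\psi^h-\nabla^2\psi\|\le\eta,\qquad|\nabla\psi^h-\nabla\psi|\le\eta nh,\qquad|\psi^h-\psi|\le\eta n^2h^2.$$

*Proof.* On a face shared by two cells, (3.3) involves only shared nodes, so $\psi^h$ is continuous. Fix a cell and a member $G=G_i$ of its flag. The gradient $p$ of the cell's quadratic at $c_G$ satisfies

$$\langle p,c_{G_j}-c_G\rangle=2\big(b(G,G_j)-b(G,G)\big).$$

Let $a_G$ be the affine function on $G$ with vertex values $\psi(v)+\frac12\langle\nabla\psi(v),c_G-v\rangle$. For $j<i$, the right side equals $2(a_G(c_{G_j})-a_G(c_G))$. For $j>i$, it equals $\langle\sum_v\beta_v^G\nabla\psi(v),c_{G_j}-c_G\rangle$.

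The vectors $c_{G_j}-c_G$ with $j<i$ span the directions of $G$. By (3.2), those with $j>i$ span the orthogonal complement. Writing $\Pi_G^\perp$ for the projection onto this complement, we get

$$p=2\nabla a_G+\Pi_G^\perp\sum_v\beta_v^G\nabla\psi(v).\tag{3.4}$$

This does not depend on the cell. The affine gradients of adjacent cells therefore agree on shared faces, so $\psi^h$ is $C^1$. Formula (3.4) costs $O(n^2)$ operations, since barycentric coordinates are gaps and projection onto the directions of $G$ is averaging over clusters.

If $\psi$ is quadratic, then $\psi(u)+\frac12\langle\nabla\psi(u),u'-u\rangle$ is symmetric and affine in each of $u,u'$. Its value at $(c_{G'},c_G)$ is $b(G',G)$, and so $\psi^h=\psi$.

To bound the Hessian error at $u$, we may thus subtract the quadratic Taylor polynomial of $\psi$ at $u$. With $D=h\sqrt n/2$, the coefficients of the remainder satisfy $|b|\le\gamma D^3/6+\gamma D^3/4\le\gamma D^3/2$. In the basis $e_j/|e_j|$, each Hessian entry is twice a signed sum of four coefficients, divided by $|e_i||e_j|$. It is therefore at most $8\gamma D^3n^2/h^2=\gamma hn^{7/2}$ in absolute value. This proves the first estimate. The others follow by integrating from the vertex $G_0$, where $\psi^h$ and $\psi$ have the same value and gradient. ∎

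### 3.2 Exact Inversion

An approximate preimage does not determine the correct cell, since the true preimage may be arbitrarily close to a point where exponentially many cells meet. We use a linear model whose error is much smaller than the largest weight not yet identified, however small that weight is.

Fixing one provably correct index per round is familiar from Tardos [21] and from the signed Gaussian elimination of Radons [17]. The model update is a projected secant update [5]. We state the lemma for sums of splines, as needed in Section 3.3.

**Lemma 3.3.** *Let $\psi_1,\dots,\psi_s:\mathbb R^k\to\mathbb R$ have $\gamma$-Lipschitz Hessians. Let $z^*$ solve the square system*

$$Cz+\sum_{i=1}^sD_i\nabla\psi_i^h(E_iz)=y,\tag{3.5}$$

*where $C,D_i$ are matrices, $\|D_i\|\le1$, and the $E_i$ are affine and $1$-Lipschitz. Let $J$ be the Jacobian at $z^*$ of the left side with $\psi_i$ in place of $\psi_i^h$. Suppose that $\|J^{-1}\|\le\lambda$ and*

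$$100\,\lambda s^{3/2}n^6\eta\le1.\tag{3.6}$$

*Given $z_0$ with $|z_0-z^*|\le h/(4n^2)$, the following procedure returns $z^*$ in at most $sk+1$ rounds. It evaluates each pair $\psi_i,\nabla\psi_i$ at no more than $2n$ points.*

**Procedure.** Let $H_i$ be the Hessian of $\psi_i^h$ on a cell containing $E_iz_0$. Let $S_i$ initially consist of one node of largest weight at $E_iz_0$. Each round has three steps.

1. Let $\Pi_i$ be the orthogonal projection onto $\operatorname{aff}S_i$. Let $\Lambda_i$ be the affine map that equals $\nabla\psi_i^h$ on $S_i$ and satisfies $\Lambda_i(u)=\Lambda_i(\Pi_iu)+H_i(u-\Pi_iu)$.
2. Solve $C\hat z+\sum_iD_i\Lambda_i(E_i\hat z)=y$. Put $\rho_i=\operatorname{dist}(E_i\hat z,\operatorname{aff}S_i)$. If all $\rho_i$ vanish, return $\hat z$.
3. Choose any $i$ with $\rho_i^2\ge s^{-1}\sum_j\rho_j^2$. Add to $S_i$ a node outside $S_i$ of largest weight at $E_i\hat z$.

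*Proof.* Put $u_i=E_iz^*$, and call $w$ *active* for $i$ if $\tau_w(u_i)>0$. We show that $S_i$ only ever contains active nodes. The initial node has weight at least $1/n$ at $E_iz_0$, and hence at least $1/(2n)$ at $u_i$.

Assume the claim at the start of a round. Put $m_i=\max_{w\notin S_i}\tau_w(u_i)$ and $m=\max_im_i$. Choose a cell containing $u_i$. All active nodes are vertices of this cell, and

$$\frac h{2n}\,m_i\le\operatorname{dist}(u_i,\operatorname{aff}S_i)\le n^2h\,m_i.\tag{3.7}$$

For the lower bound, the weight of any $w\notin S_i$ extends from the cell to an affine function that vanishes on $S_i$ and has slope at most $2n/h$. For the upper bound, move all weight outside $S_i$ to one node of $S_i$.

Let $H_i^*$ be the Hessian of $\psi_i^h$ on this cell. Lemma 3.2 gives $\|H_i-H_i^*\|\le2\eta+\gamma h\le3\eta$. At a point $u$, the map $\Lambda_i$ differs from the cell's affine gradient by

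$$(H_i-H_i^*)(u-\Pi_iu).$$

The matrix in step 2 is therefore within $4s\eta$ of $J$. By (3.6), it is invertible, with inverse of norm at most $2\lambda$. Evaluating the linear model at $z^*$ and using (3.7), we obtain

$$|\hat z-z^*|\le6\lambda s\eta n^2hm=\theta\,\frac{hm}{2n},\qquad\theta:=12\lambda s\eta n^3<\frac1{8n^3\sqrt s}.\tag{3.8}$$

If $m=0$, then $\hat z=z^*$, all $\rho_i$ vanish, and the procedure stops correctly.

If $m>0$, then $\max_j\rho_j\ge(1-\theta)hm/(2n)>0$, so it does not stop. For the index chosen in step 3, (3.7) and (3.8) give

$$n^2hm_i\ge\frac{hm}{2n}\Big(\frac{1-\theta}{\sqrt s}-\theta\Big)\ge\frac{hm}{4n\sqrt s}.$$

Thus every weight changes by at most $\theta m<m_i/2$ between $u_i$ and $E_i\hat z$. At $E_i\hat z$, inactive nodes have weight less than $m_i/2$, while some node outside $S_i$ has weight greater than $m_i/2$. The added node is therefore active.

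Each index has at most $k+1$ active nodes, which bounds the number of rounds. These nodes lie in the smallest face of the coarse triangulation containing $u_i$. By Lemma 3.2, they require data at no more than $n$ vertices in total. Another $n$ vertices suffice for $H_i$. ∎

*Proof of Theorem 3.1.* Take $k=d$, so that $\eta\le\varepsilon\mu/(100n^6)$. By Lemma 3.2, the functions $\Phi-(1-\varepsilon)M$ and $(1+\varepsilon)M-\Phi$ have Lipschitz gradients and positive semidefinite Hessians almost everywhere. They are convex, which gives (3.1). Part 1 follows from (3.3) and (3.4).

For part 2, let $z^*=\nabla\Phi^*(y)$. Then

$$|z^*-\nabla M^*(y)|\le|\nabla M(z^*)-y|/\mu\le\eta nh/\mu\le h/(8n^2).$$

Starting from $\nabla N(y)$, apply the map $z\mapsto z-(\nabla M(z)-y)/L$ exactly $K$ times. This map is a $(1-\mu/L)$-contraction with fixed point $\nabla M^*(y)$. The result $z_0$ therefore satisfies $|z_0-z^*|\le h/(4n^2)$.

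Apply Lemma 3.3 with $s=1$, $C=0$, $D_1=E_1=I$ and $\lambda=1/\mu$. Each round adds one direction to $\operatorname{aff}S_1$ and changes the linear model by rank at most one. With Gram–Schmidt and Sherman–Morrison updates, a round costs $O(d^2)$. Finally, $\Phi^*(y)=\langle y,z^*\rangle-\Phi(z^*)$, which uses only vertices already evaluated. ∎

**Corollary 3.4** (Exact Convergence of LMD). *Let $f$ be differentiable with a minimizer $x^*$, and suppose that $\mu_fB_M\le B_f\le L_fB_M$ with $0\le\mu_f<L_f$. Let $\Phi$ be a mirror potential satisfying (3.1), and put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Then (1.1) with $t_j=(1-\varepsilon)/L_f$ satisfies*

$$f(x_j)-f(x^*)\le\kappa L_fB_M(x^*,x_0)\min\Big\{\frac1j,\ \Big(1-\frac{\mu_f}{\kappa L_f}\Big)^j\Big\}.$$

*Proof.* Apply Theorem 2.1 with the constants $\mu_f/(1+\varepsilon)$ and $L_f/(1-\varepsilon)$. ∎

The inconsistency $\Delta$ no longer appears in the bound. It affects only the cost, and does so logarithmically.

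**Remark 3.5** (Universality). Let $M_\theta$ be a softplus ICNN plus $\frac\mu2|x|^2$, and choose $h$ from bounds on its weights. Then $\theta\mapsto M_\theta^h$ is a deep parameterization whose conjugate has a closed form for every $\theta$. The mesh is never stored. Softplus ICNNs approximate every convex function on $\mathbb R^d$ uniformly on compact sets [9]. Taking $\mu$ and then $h$ small, Lemma 3.2 shows that the potentials $M_\theta^h$ do so too.

### 3.3 Convolutional Potentials

A cost of $d^3$ is too large for imaging. Let $x$ now be a rectangular image with $d$ entries, counting channels. A convolutional ICNN with summed output and an added quadratic has the form

$$M(x)=\frac\mu2|x|^2+\sum_i\psi_i(E_ix).\tag{3.9}$$

Here $i$ runs over the positions of an $r\times r$ window, and $E_i$ extracts its $k$ entries. We assume that each $\psi_i$ is convex, and that its gradient, its Hessian and the Lipschitz constant of its Hessian are bounded by $\gamma$. This holds for softplus activations. In this subsection, implicit constants depend only on $\mu,\gamma,k$.

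**Theorem 3.6** (Nearly Linear Cost). *For $M$ as in (3.9) and $0<\varepsilon\le\frac12$, there is a mirror potential $\Phi$ satisfying (3.1) such that $\Phi,\nabla\Phi,\Phi^*,\nabla\Phi^*$ have closed forms with $O(d\log^4(d/\varepsilon))$ operations. These include $O(d\log(d/\varepsilon))$ evaluations of individual terms $\psi_i,\nabla\psi_i$.*

For comparison, one factorization of the Hessian of a square image by nested dissection takes order $d^{3/2}$ operations [6]. We define $\Phi^*$ by inclusion-exclusion over bands of the image, as in the cluster variation method [10]. With this choice, the forward map also splits exactly into bands.

*Proof.* **Step 1: localizing the conjugate.** For a set $R$ of rows, let $M_R$ be the function of $x_R$ obtained by keeping the quadratic term and the windows contained in $R$. Every entry lies in at most $k$ windows. Hence $\mu I\preceq\nabla^2M_R\preceq LI$ with $L=\mu+k\gamma$, and both $\nabla^2M_R$ and $\nabla^2M_R^*$ are $O(1)$-Lipschitz.

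For $\ell\ge r$, partition the rows into consecutive bands

$$\mathsf A_0,\mathsf B_1,\mathsf A_1,\dots,\mathsf B_q,\mathsf A_q$$

of heights between $\ell$ and $3\ell$. Use a single band if there are fewer than $3\ell$ rows. Put $R_j=\mathsf B_j\cup\mathsf A_j\cup\mathsf B_{j+1}$, with $\mathsf B_0=\mathsf B_{q+1}=\emptyset$, and define

$$\Theta(y)=\sum_{j=0}^qM_{R_j}^*(y_{R_j})-\sum_{j=1}^qM_{\mathsf B_j}^*(y_{\mathsf B_j})=:\sum_R\pm M_R^*(y_R).\tag{3.10}$$

Each row belongs to at most three regions $R$.

The entries of $\nabla M_R^*(y_R)-y_R/\mu$ are $O(1)$. Starting from $y_R/\mu$, take $t=\lfloor\ell/(2r)\rfloor$ gradient steps of size $1/L$ on $M_R-\langle y_R,\cdot\rangle$. This approximates all the vectors $\nabla M_R^*(y_R)$ with joint Euclidean error $O(\sqrt d\,e^{-c\ell})$, for some $c>0$. The same holds for the whole image. At a given pixel, the $t$-th iterate depends on $R$ only through the rows of $R$ within distance $tr\le\ell/2$ of that pixel.

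On $\mathsf A_j$, the iterate for $R_j$ thus equals the iterate for the whole image. On the half of $\mathsf B_j$ next to $\mathsf A_{j-1}$, the iterate for $R_{j-1}$ does so, while those for $R_j$ and $\mathsf B_j$ cancel. The other half is symmetric. Therefore

$$\sup_y|\nabla\Theta(y)-\nabla M^*(y)|\le\delta:=O(\sqrt d\,e^{-c\ell}).$$

Both Hessians are $O(1)$-Lipschitz. A difference quotient with increment $\sqrt\delta$ then gives $\|\nabla^2\Theta-\nabla^2M^*\|=O(\sqrt\delta)$.

**Step 2: the potential.** Take $h=c_0\varepsilon/d^2$ with a small constant $c_0$, and then $\ell=O(\log(d/\varepsilon))$ so that $\delta\le h^2$. Let $M_R^h$ denote $M_R$ with each $\psi_i$ replaced by $\psi_i^h$. By Lemma 3.2, this changes Hessians by $O(h)$ and each entry of the gradient by $O(h^2)$.

The $M_R^h$ are therefore strongly convex. The vectors $x^R=\nabla(M_R^h)^*(y_R)$ are jointly within $O(\sqrt d\,h^2)$ of the vectors $\nabla M_R^*(y_R)$. Define $\Theta^h$ by (3.10) with $M_R^h$ in place of $M_R$. The Hessian of a conjugate is the inverse Hessian at the corresponding point, so

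$$|\nabla\Theta^h-\nabla M^*|=O(\sqrt d\,h^2),\qquad\|\nabla^2\Theta^h-\nabla^2M^*\|=O(h)\quad\text{a.e.}$$

Since $\nabla^2M^*\succeq I/L$, the function $\Theta^h$ is strongly convex for small $c_0$, and its gradient is Lipschitz. Put $\Phi=(\Theta^h)^*$. Inverting once more gives

$$|\nabla\Phi-\nabla M|=O(\sqrt d\,h^2),\qquad\|\nabla^2\Phi-\nabla^2M\|=O(h)\quad\text{a.e.}\tag{3.11}$$

This proves (3.1) for small $c_0$.

**Step 3: splitting both maps.** Extend each $x^R$ by zero. The relation $y=\nabla\Phi(x)$ is equivalent to

$$\nabla M_R^h(x^R)=y_R\quad\text{for all }R,\qquad\sum_R\pm x^R=x.\tag{3.12}$$

Given $y$, the first equations are independent systems of the form (3.5), with $\lambda=1/\mu$. Each lives on $O(\ell)$ rows.

Given $x$, regard (3.12) as a system for $y$ and all $x^R$. Form its matrix $J$ as in Lemma 3.3. Eliminating the $x^R$ from $J$ leaves the Schur complement $\sum_R\pm\nabla^2M_R(x^R)^{-1}$. This is within $O(h)$ of $\nabla^2M^*(y)$, so $\|J^{-1}\|=O(1)$.

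The system is block triangular, in the following order.

- On $\mathsf A_j$, the last equation says $x^{R_j}=x$, since no other region contains these rows.
- On $\mathsf B_j$, there are four equations for the restrictions of $y,x^{R_{j-1}},x^{R_j},x^{\mathsf B_j}$. Every window meeting $\mathsf B_j$ lies in $\mathsf A_{j-1}\cup\mathsf B_j\cup\mathsf A_j$. All other entries in these equations are therefore already known.
- On $\mathsf A_j$, the entries of $y$ are then read off from $\nabla M_{R_j}^h(x^{R_j})$.

The system on each $\mathsf B_j$ has the form (3.5). The inverse of its matrix is a diagonal block of $J^{-1}$, so again $\lambda=O(1)$.

In both directions $s\le3d$, and (3.6) holds for small $c_0$. For the backward map, $O(\log(d/\varepsilon))$ gradient steps on the $M_R$ give starting points with error $O(\sqrt d\,h^2)\le h/(4(k+1)^2)$. For the forward map, (3.11) shows that the same holds after approximating $y$ by $\nabla M(x)$. Lemma 3.3 now solves all the systems exactly, in $O(d)$ rounds in total.

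**Step 4: the cost of a round.** In one band system, group the columns into blocks of width $2r$. This gives vectors of unknowns $z_1,\dots,z_p$, each of size $O(\ell)$. Every equation and every window involves at most two consecutive blocks. Add an empty block if $p=1$.

The solution $\hat z$ of the linear model minimizes its squared residual, which is a strictly convex quadratic $\sum_aQ_a(z_a,z_{a+1})$. Assigning each term to one pair of blocks, we also have $\sum_i\rho_i^2=\sum_aV_a(z_a,z_{a+1})$, with each $V_a$ quadratic.

Build a balanced binary tree of intervals $[a,b]$, with leaves $[a,a+1]$. At each interval, store the following as functions of $(z_a,z_b)$:

- the minimum of $Q_a+\dots+Q_{b-1}$ over the interior blocks;
- the value of $V_a+\dots+V_{b-1}$ at the minimizer;
- the minimizing value of the block shared by its two children, if it has any.

The minimizer is unique, because the interior blocks occur in no other summand. The first two functions are quadratic and the third is affine. They are computed from those of the children in $O(\ell^3)$ operations.

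In each round, minimize at the root, which also yields $\sum_i\rho_i^2$. Then descend, always choosing the child with the larger average of $\rho_i^2$ over its terms. The leaf reached contains an index admissible in step 3 of the procedure, and the descent supplies $E_i\hat z$. Enlarging $S_i$ changes $O(1)$ leaves and their ancestors. A round therefore costs $O(\ell^3\log d)$.

Building the trees and recovering the final solutions costs $O(d\ell^3)$. The total is $O(d\ell^3\log d)$. The values follow from

$$\Phi^*(y)=\sum_R\pm\big(\langle y_R,x^R\rangle-M_R^h(x^R)\big),\qquad\Phi(x)=\langle x,y\rangle-\Phi^*(y).\qquad∎$$

## 4 Computational Complexity

A coupling layer $(x_1,x_2)\mapsto(x_1,x_2+g(x_1))$ is inverted with one call to $g$. Its Jacobian depends on $Dg$, although neither direction evaluates $Dg$. We show that this cannot happen for the gradient of a convex function.

Collect the networks into one smooth function $g$ on a disjoint union of Euclidean spaces. Let $g$ range over an open set $\mathcal G$ of smooth bounded perturbations of a fixed function, in the uniform $C^{\nu+2}$ topology. Each number returned by a call is a linear functional of $g$ that depends smoothly on earlier results. This remains true if a pass also returns a Hessian-vector product, which we allow in parts (b) below.

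Call $(x,g)$ *regular* for a formula if two things are constant on a neighbourhood of it: the results of all steps of type (ii), and the set of calls whose functionals are linear combinations of earlier ones. On that neighbourhood the formula follows one sequence of smooth steps and calls, its *branch*.

Regular pairs are dense. Indeed, the sign or floor of a continuous function is constant on some open subset of any given open set. The same holds for the rank of a finite continuous family of functionals. Apply this to the steps in turn.

**Lemma 4.1.** *Let $(x,g)$ be regular. Let $g'$ be any smooth function that gives the same answers as $g$ in the run at $x$. For $x'$ near $x$, the run on $(x',g')$ coincides with the run on $(x',g'')$ for some $g''\in\mathcal G$ that tends to $g$ as $x'\to x$. In particular, it follows the same branch.*

*Proof.* Let $\chi_1,\dots,\chi_a$ be the functionals in the run at $x$ that are independent of their predecessors. Choose compactly supported smooth $\varphi_j$ with $\chi_i(\varphi_j)=\delta_{ij}$.

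Execute the branch on $(x',g')$. The corresponding functionals $\chi_i'$ and their answers tend to the original ones as $x'\to x$. Hence there are $t_j\to0$ such that $g''=g+\sum_jt_j\varphi_j$ satisfies $\chi_i'(g'')=\chi_i'(g')$ for all $i$.

The run on $(x',g'')$ follows the branch. By induction along this run, each functional is either one of the $\chi_i'$ or, by regularity, a combination of earlier ones. Thus $g'$ and $g''$ give the same answers throughout. ∎

**Theorem 4.2** (Rigidity). *Let $\mathsf F,\mathsf G$ be formulas and $\Omega\subseteq\mathbb R^d$ an open convex set. Suppose that, for all $g\in\mathcal G$, the map $\mathsf F_g$ is the gradient of a convex function on $\Omega$ and $\mathsf G_g\circ\mathsf F_g=\mathrm{id}$ there. Let $(x,g)\in\Omega\times\mathcal G$ be regular for $\mathsf G\circ\mathsf F$, and let $g'$ be smooth.*

*(a) If $g'$ and $g$ give the same answers to the calls of $\mathsf F$ at $x$, then $D\mathsf F_{g'}(x)=D\mathsf F_g(x)$.*

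*(b) Allow Hessian-vector products. If $g'$ and $g$ give the same answers to all calls of $\mathsf G\circ\mathsf F$ at $x$, then $\det D\mathsf F_{g'}(x)=\det D\mathsf F_g(x)$.*

*Proof.* (a) By regularity, calls made at the same point remain so nearby. Delete repetitions within each of the two branches, so that each branch calls every point at most once.

Let $T_1,\dots,T_a$ be the derivative tensors of order $\nu+1$ of $g'$ at the points called by $\mathsf F$. By Lemma 4.1 and the chain rule, $D\mathsf F_{g'}(x)=A(T_1,\dots,T_a)$ for a fixed polynomial $A$. This polynomial is affine in each $T_j$, because $T_j$ enters the Jacobian of only one step.

All tensors near those of $g$ are attained by small perturbations of $g$ that preserve every answer and vanish near the other called points. For these perturbations, the Jacobian $B$ of the branch of $\mathsf G$ is also affine in each $T_j$. Moreover $BA=I$. Since $A$ is an invertible Hessian of a convex function, it is symmetric positive definite.

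Vary one $T_j$ along a line. Then $(B+tB')(A+tA')=I$ for small $t$, so

$$B'=-A^{-1}A'A^{-1},\qquad B'A'=0.$$

Hence $A'A^{-1}A'=0$. As $A'$ is symmetric and $A^{-1}$ is positive definite, $A'=0$. All partial derivatives of the polynomial $A$ vanish on an open set, so $A$ is constant.

(b) For every real $t$, the function $g+t(g'-g)$ gives the same answers as $g$. By Lemma 4.1, the composition follows the same branch and equals the identity near $x$. The two Jacobians are polynomials in $t$ with $B(t)A(t)=I$. The polynomial $\det A(t)$ has a polynomial reciprocal, so it is constant. ∎

We can now use a resisting oracle in the sense of [14].

**Theorem 4.3** (Optimality). *Fix $0<\mu<L$ and $\gamma,\Delta,\alpha,\beta>0$. Suppose that two formulas compute $\nabla\Phi$ and $\nabla\Phi^*$ for every smooth pair $(M,N)$ satisfying Assumption 2.2. Here $\Phi$ is a mirror potential that may depend on both networks and satisfies $\alpha B_M\le B_\Phi\le\beta B_M$.*

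*(a) If all calls are passes and the formula for $\nabla\Phi$ makes at most $d$ of them, then $\beta/\alpha\ge L/\mu$.*

*(b) If each pass may also return a Hessian-vector product, and the two formulas together make at most $q$ passes, then $\beta/\alpha\ge(L/\mu)^{1-2q/d}$.*

The ratio $L/\mu$ is attained without any calls, by $\Phi=\frac12|x|^2$. By Theorem 3.1, every ratio greater than one is attained with $d+1$ passes.

*Proof.* Fix a small $\zeta>0$. All sufficiently small $C^3$ perturbations of $\frac12(\mu+\zeta)|x|^2$ and of its conjugate satisfy Assumption 2.2, with $\nabla^2M\preceq(\mu+2\zeta)I$. Choose such a pair $(M,N)$ and a point $x$ that are regular for the composition.

To a call of $M$ at $p$ with vector $u$, attach the point $p$ and the direction $u$. To a call of $N$ at $p$ with vector $u$, attach $\nabla M^*(p)$ and $\nabla^2M^*(p)u$. In (a), use only the calls of the forward formula, and no directions.

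Some affine subspace $Z$ contains all these points and is parallel to all these directions. Its codimension $c$ is at least $1$ in (a), and at least $d-2q$ in (b). Put $\omega=L-\mu-2\zeta$ and

$$M'=M+\frac\omega2\operatorname{dist}(\cdot,Z)^2,\qquad N'=N+(M')^*-M^*.$$

This pair satisfies Assumption 2.2. On $Z$, the functions $M$ and $M'$ have equal values and gradients, and their Hessians agree on vectors parallel to $Z$. Therefore $(M',N')$ gives the same answers as $(M,N)$ to all the calls considered.

By Lemma 4.1, the two resulting potentials are smooth near $x$. Their Hessians lie between $\alpha$ and $\beta$ times those of $M$ and $M'$, respectively.

In (a), the two Hessians at $x$ are equal by Theorem 4.2. Testing on a unit normal to $Z$ gives $\alpha(\mu+\omega)\le\beta(\mu+2\zeta)$. In (b), their determinants are equal, so

$$\alpha^d\mu^{d-c}(\mu+\omega)^c\le\beta^d(\mu+2\zeta)^d.$$

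Let $\zeta\to0$ in both cases. ∎

Theorem 3.6 avoids this bound by using the individual terms of the network and their locality.

## 5 Unmodified ICNNs With Closed-Form Inverses

We finally ask when a network has a closed-form conjugate as it stands. List its $m$ hidden neurons in order of evaluation, and write

$$\xi=Ux+b+W\sigma(\xi),\qquad M(x)=\langle c,\sigma(\xi)\rangle+\frac\mu2|x|^2.$$

Here $W$ is strictly lower triangular, $W$ and $c$ are entrywise nonnegative, and $\mu\ge0$. The activations $\sigma(\xi)_i=\sigma_i(\xi_i)$ are smooth, with $\sigma_i',\sigma_i''>0$. We assume that every neuron has a positive outgoing weight. Backpropagation gives

$$a=c+W^\top\delta,\qquad\delta_i=a_i\sigma_i'(\xi_i),\qquad\nabla M(x)=U^\top\delta+\mu x,\tag{5.1}$$

and all $a_i$ are positive.

**Theorem 5.1** (Neuron Threshold).

*(a) Suppose that $m=d$, $\mu=0$ and $U$ is invertible. Given $y$, put $\delta=U^{-\top}y$ and $a=c+W^\top\delta$. The range of $\nabla M$ consists of those $y$ with $a_i>0$ and $\delta_i/a_i\in\sigma_i'(\mathbb R)$ for all $i$. On this set,*

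$$M^*(y)=\sum_ia_i\sigma_i^*(\delta_i/a_i)-\langle b,\delta\rangle,\qquad\nabla M^*(y)=U^{-1}\big(\xi-W\sigma(\xi)-b\big),$$

*where $\xi_i=(\sigma_i^*)'(\delta_i/a_i)$.*

*(b) Let $\mu\ge0$. Suppose that $\nabla^2M(x_0)\succ0$ and $\nabla\xi_i(x_0)\ne0$ for all $i$. Suppose that a formula calling the $\sigma_i$ and $\sigma_i^*$, in the interiors of their domains and to any fixed order $\nu$, inverts $\nabla M$ near $x_0$. Suppose that it still does so after all sufficiently $C^{\nu+2}$-small smooth perturbations of the $\sigma_i$ supported within distance one of $\xi_i(x_0)$. Then $m\le d$.*

Part (a) extends the one-layer model of [19] to any depth. Its expression for $M^*$ is a sum of perspectives, as in the dilated distance functions of [8].

*Proof.* (a) The map $x\mapsto\xi$ is a bijection of $\mathbb R^d$, with inverse $U^{-1}(\xi-W\sigma(\xi)-b)$. In these coordinates,

$$\langle y,x\rangle-M(x)=\sum_i\big(\delta_i\xi_i-a_i\sigma_i(\xi_i)\big)-\langle b,\delta\rangle.$$

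By (5.1), every gradient belongs to the stated set. For $y$ in that set, maximize each summand separately.

(b) The *location* of a call to $\sigma_i$ is its argument. The location of a call to $\sigma_i^*$ at $p$ is $(\sigma_i')^{-1}(p)$. A small perturbation supported away from the location does not change the answer. In the run on $y=\nabla M(x)$, say that such a call *hits* neuron $i$ if its location is $\xi_i(x)$.

By the density argument of Section 4, we may change $x_0$ and the activations slightly so that the branch and the set of hits are locally constant. Denote the new point by $x$, and put $H=\nabla^2M(x)$.

Fix $i$. Choose a smooth $\varphi$ that equals $u-\xi_i(x)$ for $u$ near $\xi_i(x)$, and whose small support avoids all other locations of calls to this activation. Replace $\sigma_i$ by $\sigma_i+t\varphi$. At $x$, all preactivations are unchanged, and the gradient changes by $ta_i\nabla\xi_i$. The preimage $x_t$ of the fixed vector $y$ therefore satisfies

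$$\frac{dx_t}{dt}\Big|_{t=0}=-a_iH^{-1}\nabla\xi_i\ne0.$$

The output of the formula must change, so some call hits neuron $i$. This holds for every $i$.

Now suppose that the first hit of neuron $j$ precedes the first hit of neuron $i$. The perturbation does not affect the run up to the former call, so its location does not depend on $t$. Since hits are locally constant, this location is the $j$-th preactivation of the perturbed network at $x_t$. Differentiating at $t=0$ gives

$$\langle\nabla\xi_j,H^{-1}\nabla\xi_i\rangle=0.$$

The $m$ nonzero vectors $\nabla\xi_i$ are thus pairwise orthogonal in the inner product defined by $H^{-1}$. Hence $m\le d$. ∎

## 6 Discussion and Conclusions

Deep convex potentials with closed-form conjugates exist, form a universal family, and can reproduce the Bregman geometry of a given smooth network to any accuracy. They remove the forward-backward error from LMD. They also provide exact conjugate values and exactly invertible Brenier maps, as needed in optimal transport. For a black-box network, the forward map costs exactly $d+1$ passes. For convolutional networks on images, both directions have nearly linear cost.

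The results have several limitations. Exactness refers to real arithmetic. Our mesh sizes are polynomially small and have not been optimized, and we have not tested the constructions numerically. Nonsmooth activations must be smoothed first, and the resulting potentials have Lipschitz gradients but need not be $C^2$. Theorem 5.1(b) concerns formulas valid for general activations, and does not exclude identities special to one activation.

Two questions remain open. One is whether a universal family of real-analytic potentials can have elementary conjugates. The other is whether nearly linear cost is possible for three-dimensional images, where the bands of Theorem 3.6 become slabs.
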